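# A Short Proof of the Bias and Variance Formulas for the Polynomial Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the formulas of Sagae and Scott for the integrated squared bias and integrated variance of the polynomial histogram of arbitrary order $k$. Both follow from one bound on an antiderivative and from symmetry about the bin center. On a compact interval, the variance formula holds with remainder $O(h/n)$ whenever $f^{(k)}$ is absolutely continuous. The leading bias term needs, in addition, a square-integrable $f^{(k+1)}$, and the bias remainder is $O(h^{2(k+2)})$ when two further derivatives are square integrable. One further derivative is shown to be insufficient. The proofs also apply on the whole line, provided the derivatives involved satisfy the corresponding integrability conditions.

KEY WORDS: Polynomial histogram, local moment method, orthogonal projection, integrated squared bias, integrated variance, Legendre polynomials.

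## 1 Introduction

For a smooth density $f$, a histogram of $n$ observations with bin width $h$ has integrated mean squared error (IMSE) close to $1/(nh)+h^2\int (f')^2/12$; see Scott (1979) and Freedman and Diaconis (1981). Sagae and Scott (1997) replaced the constant on each bin by the polynomial of degree at most $k$ that reproduces the sample moments of the bin. Their main result is a pair of formulas, according to which the integrated squared bias (ISB) falls to an explicit multiple of $h^{2(k+1)}$ while the integrated variance (IV) rises to about $(k+1)/(nh)$. They obtain the first by rearranging a Taylor series and approximating a sum over bins. They obtain the second by induction on $k$, using the covariances of the sample moments.

In this paper we prove both formulas, with their remainder orders, by a shorter route. We write the bias as a linear contraction applied to $f^{(k+1)}$. The contraction multiplies the norm of every step function by the same constant, and this gives the leading term. The next term vanishes because it is the integral of an odd function. The same symmetry disposes of the variance remainder.

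Jing, Koch and Naito (2012) treat polynomial histograms of orders one and two in several dimensions. For general order, the bias is a question in approximation theory. Babenko, Leskevich and Mirebeau (2011) find leading error constants for piecewise polynomial approximation by local Taylor expansion, and Cattaneo, Farrell and Feng (2020) find the leading IMSE terms in regression. Blu and Unser (1999) obtain asymptotic expansions of the approximation error on the line from a general Fourier theory of shift-invariant spaces. These works have a wider scope than ours. For the formulas at hand, our argument has the following advantages: (i) there is no Fourier transform, pointwise bias expansion or Riemann sum; (ii) there is no induction, moment covariance or division into even and odd orders; (iii) a single identity gives both the leading bias term and its remainder; (iv) the remainder bounds are explicit and hold at every bin width.

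Several ingredients are borrowed. Lemma 1 is the standard calculation for orthogonal series estimators, which go back to Čencov (1962), and Sagae and Scott already identify the mean of their estimator as a Legendre projection. Writing a projection error as an integral operator applied to a derivative is a standard way to obtain upper bounds; see Sande, Manni and Speleers (2020). The mean-square approximation of the derivative by step functions follows Freedman and Diaconis (1981) in the case $k=0$. Estimating an error through the polynomials on which it vanishes is the principle of Bramble and Hilbert (1970), and the parity cancellation is familiar from the midpoint rule. Our contribution is to combine these ideas, chiefly in identity (11). No result from these papers is assumed.

One hypothesis needs correction. The only smoothness assumption that Sagae and Scott state is absolute continuity of $f^{(k)}$, although their bias proof uses the full Taylor series of $f$. Under the stated assumption alone, their bias remainder $O(h^{2(k+2)})$ is false. We prove it when $f^{(k+1)}$, $f^{(k+2)}$ and $f^{(k+3)}$ are square integrable, and we show that it can fail even when $f^{(k+2)}$ is Hölder continuous of any given order below one.

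Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 gives the constants and the counterexamples. Section 5 compares the argument with earlier ones.

## 2 Notation and Definitions

Let $I$ be a compact interval or the whole line, partitioned into bins $I_j$ of width $h$ with centers $t_j$. Let $x_1,\ldots,x_n$ be independent observations from a square-integrable density $f$ on $I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(I)$, $\|\cdot\|_p$ for the norm of $L^p(I)$, and $R(v)=\|v\|^2$. The statement $F^{(s)}\in L^p$ includes the requirement that $F^{(s-1)}$ be absolutely continuous on compact subintervals of $I$.

The position of $x$ within its bin is
$$u=u(x)=(x-t_j)/h,\qquad x\in I_j .$$
A *step function* is a function that is constant on each bin. Let $P_sv$ be the least squares approximation to $v$, bin by bin, by polynomials of degree at most $s$. Thus $P_s$ is an orthogonal projection in $L^2$.

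Let $q_0,q_1,\ldots$ be the orthonormal (Legendre) polynomials on $(-1/2,1/2)$, with leading coefficients $d_i>0$. Since the interval is symmetric, $q_i$ has the parity of $i$. The functions
$$p_{ij}=h^{-1/2}q_i(u)\,1_{I_j},\qquad 0\le i\le k,$$
form an orthonormal basis of the range of $P_k$. On $I_j$, the leading coefficient of $p_{ij}$ is evidently $d_ih^{-i-1/2}$. Put
$$r=k+1,\qquad \gamma=\frac1{r!\,d_r},\qquad w=\sum_{i=0}^k(q_i^2-1),\qquad M_k=\max_{[-1/2,1/2]}|w| .$$
In the notation of Sagae and Scott, $\gamma=\{(k+1)!\,d^{(k+1)}_{k+1}\}^{-1}$.

The *polynomial histogram* $\hat f_k$ is, on each bin, the polynomial of degree at most $k$ for which
$$\int_{I_j}(x-t_j)^i\hat f_k(x)\,dx=\frac1n\sum_{x_l\in I_j}(x_l-t_j)^i,\qquad i=0,\ldots,k. \tag{1}$$
Its errors are $\mathrm{ISB}=\|E\hat f_k-f\|^2$ and $\mathrm{IV}=E\|\hat f_k-E\hat f_k\|^2$, whose sum is the IMSE.

Finally, $V$ denotes integration from the bin center:
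$$(Vv)(x)=\int_{t_j}^x v(y)\,dy,\qquad x\in I_j .$$

## 3 Theoretical Properties of the Polynomial Histogram

We state the bias and variance formulas first. The order $k\ge0$ is arbitrary and fixed.

**Theorem 1:** *Suppose that $f^{(k+1)}\in L^2$. Then*
$$\mathrm{ISB}=\gamma^2h^{2(k+1)}R(f^{(k+1)})+\Delta_h, \tag{2}$$
*where $\Delta_h=o(h^{2(k+1)})$ as $h\to0$. If also $f^{(k+2)},f^{(k+3)}\in L^2$, then for every bin width*
$$|\Delta_h|\le h^{2(k+2)}\left\{\|f^{(k+2)}\|^2+2\|f^{(k+1)}\|\,\|f^{(k+3)}\|\right\}. \tag{3}$$

**Theorem 2:** *Suppose that $f'\in L^1$ and, if $k\ge1$, that $f''\in L^1$. (For compact $I$, these conditions hold whenever $f^{(k)}$ is absolutely continuous.) Then for every sample size and bin width*
$$\left|\mathrm{IV}-\frac{k+1}{nh}+\frac{R(f)}n\right|\le\frac hn\left\{\|f'\|_1^2+M_k\|f''\|_1\right\}, \tag{4}$$
*the last term being omitted when $k=0$.*

Two lemmas prepare the proofs. The first contains all the probability that is needed.

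**Lemma 1:** *The errors are given exactly by*
$$\mathrm{ISB}=\|f-P_kf\|^2,\qquad \mathrm{IV}=\frac{k+1}{nh}-\frac{R(f)}n+\frac{\langle f,w(u)\rangle}{nh}+\frac{\mathrm{ISB}}n . \tag{5}$$

**Proof of Lemma 1:** Linear combinations of the equations (1) give $\langle\hat f_k,p_{ij}\rangle=n^{-1}\sum_l p_{ij}(x_l)$. This sample mean has expectation $\langle f,p_{ij}\rangle$, so $E\hat f_k=P_kf$. By Parseval's identity, IV is the sum of the variances of these means:
$$n\,\mathrm{IV}=\sum_{i,j}\left\{\langle f,p_{ij}^2\rangle-\langle f,p_{ij}\rangle^2\right\}=\frac{\langle f,\,k+1+w(u)\rangle}{h}-\|P_kf\|^2 .$$
Now use $\int f=1$ and $\|P_kf\|^2=R(f)-\mathrm{ISB}$. ∎

**Lemma 2:** *For $p=1,2$ and $v\in L^p$,*
$$\|Vv\|_p\le h\|v\|_p . \tag{6}$$
*If $F,F^{(s)}\in L^2$ with $s\ge1$, then*
$$F-P_{s-1}F=(1-P_{s-1})V^sF^{(s)},\qquad\text{so that}\qquad \|F-P_{s-1}F\|\le h^s\|F^{(s)}\| . \tag{7}$$

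**Proof of Lemma 2:** On $I_j$ we have $|Vv|^p\le(\int_{I_j}|v|)^p\le h^{p-1}\int_{I_j}|v|^p$. Integrating over $I_j$ and adding gives (6). On each bin, $F-V^sF^{(s)}$ has zero $s$-th derivative. It is therefore a polynomial of degree less than $s$ there, and $1-P_{s-1}$ annihilates it. ∎

**Proof of Theorem 1:** Put $g=f^{(r)}$ and $T=h^{-r}(1-P_k)V^r$. The lemmas give
$$\mathrm{ISB}=h^{2r}\|Tg\|^2,\qquad \|Tv\|\le\|v\|\quad(v\in L^2). \tag{8}$$

Let $a,b\in L^2$ be step functions. Then $V^ra=h^rau^r/r!$ and $V^r(bu)=h^rbu^{r+1}/(r+1)!$. The least squares residual of $u^r$ from polynomials of degree at most $k$ is $q_r(u)/d_r$. Hence
$$Ta=\gamma\,a\,q_r(u),\qquad \|Ta\|=\gamma\|a\|, \tag{9}$$
and in particular $\gamma\le1$. Since $Ta$ is orthogonal to the range of $P_k$, and $q_r(u)u^{r+1}$ is odd about each bin center,
$$\langle Ta,T(bu)\rangle=\frac{\gamma}{(r+1)!}\langle a\,q_r(u),\,b\,u^{r+1}\rangle=0 . \tag{10}$$

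Now write $g=a+bu+e$, where $a=P_0g$ and $a+bu=P_1g$. Expand $\|Tg\|^2=\|Ta+T(g-a)\|^2$ and subtract $\gamma^2\|g\|^2=\gamma^2\|a\|^2+\gamma^2\|g-a\|^2$. By (9) and (10), the result is
$$h^{-2r}\Delta_h=2\langle Ta,Te\rangle+\|T(g-a)\|^2-\gamma^2\|g-a\|^2 . \tag{11}$$
Both $\|T(g-a)\|^2$ and $\gamma^2\|g-a\|^2$ lie between $0$ and $\|g-a\|^2$. Therefore
$$h^{-2r}|\Delta_h|\le 2\|g\|\,\|g-P_1g\|+\|g-P_0g\|^2 . \tag{12}$$

If $g',g''\in L^2$, then (7) gives $\|g-P_0g\|\le h\|g'\|$ and $\|g-P_1g\|\le h^2\|g''\|$, which proves (3). If only $g\in L^2$, then for any smooth $\phi$ of compact support,
$$\|g-P_1g\|\le\|g-P_0g\|\le\|g-\phi\|+h\|\phi'\| .$$
Such $\phi$ are dense in $L^2$, so the right side of (12) tends to zero with $h$. ∎

**Proof of Theorem 2:** We bound the last two terms of (5). If $k=0$, then $w=0$. If $k\ge1$, then $w$ is even with integral zero, so on each bin $w(u)$ is orthogonal to the linear function $f-V^2f''$. By (6),
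$$|\langle f,w(u)\rangle|=|\langle V^2f'',w(u)\rangle|\le M_kh^2\|f''\|_1 .$$
For every $k$, the projection $P_kf$ is at least as close to $f$ as the step function $f-Vf'$ is. Thus
$$\mathrm{ISB}\le\|Vf'\|^2\le\|Vf'\|_\infty\|Vf'\|_1\le h\|f'\|_1^2 .$$
Substitution in (5) gives (4). ∎

The first corollary is the sum of the two formulas, and the second follows by differentiating in $h$.

**Corollary 1:** *If $f^{(k+1)}\in L^2$ and the assumptions of Theorem 2 hold, then as $h\to0$ we have $\mathrm{IMSE}=A(h)+O(1/n)+o(h^{2(k+1)})$, where*
$$A(h)=\frac{k+1}{nh}+\gamma^2h^{2(k+1)}R(f^{(k+1)}) .$$

**Corollary 2:** *If $0<R(f^{(k+1)})<\infty$, the minimum of $A$ over $h>0$ is attained at*
$$h^*=\left\{2n\gamma^2R(f^{(k+1)})\right\}^{-\frac1{2k+3}},$$
*and its value is*
$$A(h^*)=(2k+3)\left\{\gamma^2R(f^{(k+1)})\right\}^{\frac1{2k+3}}(2n)^{-\frac{2k+2}{2k+3}} .$$

## 4 Examples

This section evaluates the constant and tests the assumptions of Theorem 1. None of it is needed for the proofs above.

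**Example 1 (the constants).** The classical value $d_r=\sqrt{2r+1}\binom{2r}{r}$ gives $\gamma^2=1/12$, $1/720$ and $1/100800$ for $k=0,1,2$. The $N(\mu,\sigma^2)$ density satisfies all our assumptions and has $R(f'')=3/(8\sqrt\pi\,\sigma^5)$. For $k=1$, Corollary 2 gives $h^*\approx4.43\,\sigma n^{-1/5}$, as tabulated by Sagae and Scott.

**Example 2 (absolute continuity does not give the bias remainder).** Take $k=0$ and $f(x)=4|x|$ on $[-1/2,1/2]$, with an odd number of bins. Each bin contributes $4h^3/3$ to the leading term of (2). Every bin except the central one contributes the same amount to the ISB. The central bin contributes
$$\int_{-h/2}^{h/2}(4|x|-h)^2\,dx=h^3/3 .$$
Hence $\Delta_h=-h^3$, which is not $O(h^4)$, although $f$ is absolutely continuous with bounded derivative.

**Example 3 (the smoothness threshold, for every order).** On $I=[0,1]$, Theorem 1 gives $\Delta_h=O(h^{2(k+2)})$ whenever $f^{(k+2)}$ is Lipschitz. We show that for each $0<\alpha<1$ this conclusion fails for some density whose $(k+2)$-th derivative is Hölder continuous of order $\alpha$.

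Let $h$ run through $1,1/2,1/3,\ldots$. For $F$ in the Banach space $X=C^{r+1,\alpha}[0,1]$, put
$$\Delta_h(F)=\|F-P_kF\|^2-\gamma^2h^{2r}\|F^{(r)}\|^2 .$$
Let $G(x)=x^r/r!$. By (7) and (9), $G-P_kG=\gamma h^rq_r(u)$. Therefore
$$L_h(\phi):=\frac{\Delta_h(G+\phi)-\Delta_h(G-\phi)}{4h^{2r+2}}=\frac{\gamma}{h^{r+2}}\langle q_r(u),\phi\rangle-\frac{\gamma^2}{h^2}\int_0^1\phi^{(r)}$$
is a bounded linear functional on $X$.

Choose a smooth $\psi$ with compact support in $(-1/2,1/2)$ and $\int q_r\psi=1$, and set $\phi_h=h^{r+1+\alpha}\psi(u)$. The family $\phi_h$ is bounded in $X$. Indeed, its derivatives through order $r+1$ are uniformly bounded, and
$$|\phi_h^{(r+1)}(x)-\phi_h^{(r+1)}(y)|\le Ch^\alpha\min(1,|x-y|/h)\le C|x-y|^\alpha .$$
Since $\int\phi_h^{(r)}=0$, we have $L_h(\phi_h)=\gamma h^{\alpha-1}\to\infty$. The uniform boundedness principle now supplies a fixed $\phi\in X$ for which $L_h(\phi)$ is unbounded. Hence $h^{-2r-2}\Delta_h(F)$ is unbounded for at least one of $F=G\pm\phi$.

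Adding a constant to $F$ leaves $\Delta_h(F)$ unchanged, and multiplying $F$ by $c$ multiplies it by $c^2$. We may therefore make $F$ positive with integral one, which gives the required density.

## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 Source of the simplification

A proof by expansion at the bin centers arrives at the sum $h\sum_jf^{(k+1)}(t_j)^2$. To reach the remainder $O(h^{2(k+2)})$, it must control the accumulated Taylor remainders, cancel the first cross term, and show that this sum approximates $R(f^{(k+1)})$ to second order. It also needs point values of $f^{(k+1)}$, which a square-integrable derivative does not provide. With bin averages in place of point values, the passage from sum to integral is the Pythagorean theorem, and the entire error appears in (11).

For the variance, Parseval's identity treats all $k+1$ coefficients at once. We need only know that $w$ is even and has integral zero, so the individual Legendre coefficients never enter.

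#### 5.1.2 Location of the bins

On the whole line, neither the leading terms nor the bounds (3) and (4) depend on the bin origin. Under the assumptions of those two bounds, shifting the mesh therefore changes the IMSE by $O(h/n+h^{2(k+2)})$, uniformly in the shift.

### 5.2 Concluding Remarks

Matching local moments is an orthogonal projection, and each of the two formulas is exact on a simple class of densities. The bias formula has no remainder when $f^{(k+1)}$ is a step function. For $k\ge1$, the variance formula has none when $f$ is linear on each bin. Symmetry within the bins and the bound (6) then carry both formulas to all densities satisfying the assumptions of Theorems 1 and 2.
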